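# THE COST OF k EXACT DRAWS FROM A CONDITIONAL DISTRIBUTION UNDER HÖLDER SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Independent copies of a pair $(X,Z)$ in $[-1,1]^d\times\mathbb R^q$ are observed one at a time. We wish to select $k$ responses that are *exactly* i.i.d. from the law $G$ of $Z$ given $X=0$. The joint density is taken with respect to the product of the uniform law and an arbitrary unknown law. It is assumed to be bounded away from zero and to satisfy known Hölder bounds of order $\beta$ in $x$ and $s$ in $z$.

For $\beta\le2$ and $s>q/2$ we find the order in probability of the number of pairs required, separately at every interior law of the model with nondegenerate $G$. One procedure attains all these orders at once, up to a factor that grows as slowly as we please. Exactness is available at the usual nearest neighbor order $k^{1+d/(2\beta)}$ if and only if $G$ is discrete and $\sum_z\sqrt{G\{z\}}<\infty$. For $\beta>2$ we find the sharp exponent, for every $s>0$, when the reference law of the response is uniform on a cube.

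Key words: nearest neighbor, conditional extremes, exact sampling, instance optimality.

## 1. INTRODUCTION AND FORMULATION OF THE PROBLEM

Gangopadhyay (7) considered the largest response among the $k$ nearest neighbors of a point $x_0$ in a sample of $n$ real pairs. Under second order smoothness, with $k$ of order $n^\alpha$ and $1/2\le\alpha<2/3$, he found its distribution function to be $G^k(z)+R_{n,k}$ with $R_{n,k}\to0$. The aim was to make the i.i.d. theory available at a covariate value that is never observed.

Later work treats the whole vector of neighboring responses. Falk, Hüsler and Reiss (6, Theorem 3.5.2) show that it is asymptotically i.i.d. in Hellinger distance when $k=o(n^{4/(d+4)})$. Bugni, Canay and Kim (2) obtain the range $k=o(n^{2/(d+2)})$ under weaker conditions, which allow boundary points.

These results carry an additive error. They cannot resolve probabilities smaller than that error, and small probabilities are the main concern of extreme value theory. We ask how many pairs are needed to remove the error altogether, for all events at once. The answer depends on the local structure and the tails of $G$. For real pairs with $\beta=2$, $s\le1$ and an absolutely continuous $G$, the threshold turns out to be $k=n^{2/3}$, the boundary of the range in (7).

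Exact simulation from unknown inputs is the subject of the theory of Bernoulli factories (9, 10). The conversion of one i.i.d. experiment into another, with small total variation error, is studied in (1). Bias reduction for conditional sampling with a known likelihood is studied in (3). We know of no published determination of the cost of $k$ exact conditional draws.

Take $x_0=0$ and let $\mu$ be the uniform law on $[-1,1]^d$. For $t>0$ let $\|\cdot\|_t$ be the Hölder norm. It is the maximum of the suprema of the derivatives of order less than $t$ and of the Hölder constants, with exponent $t-\lceil t\rceil+1$, of the highest of these derivatives. Fix known constants $\beta,s>0$ and $L>1$. The model $\mathcal P$ consists of the laws $P$ satisfying the following assumptions.

1. (a) $P(dx,dz)=p(x,z)\,\mu(dx)\,\nu(dz)$ for some probability measure $\nu$ on $\mathbb R^q$.

   (b) $1/L\le p\le L$.

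2. (a) $\|p(\cdot,z)\|_\beta\le L$ for every $z$.

   (b) $\|p(x,\cdot)\|_s\le L$ for every $x$.

The conditional law at $0$ is $G(dz)\propto p(0,z)\,\nu(dz)$. We call $P$ *interior* if the assumptions also hold with some $L'<L$.

The measure $\nu$ is unknown and unrestricted, so $G$ may be discrete, singular or heavy tailed. Like the condition in (6), Assumption 1 does not allow the conditional support to move with $x$. In this respect it is more restrictive than the setting of (7).

A *sampler* reads i.i.d. pairs $(X_1,Z_1),(X_2,Z_2),\dots$ and may use independent randomization. It stops at an almost surely finite stopping time $T_k$ and returns $Y=(Y_1,\dots,Y_k)$. It is *exact* for a model if $Y$ has law $G^{\otimes k}$ under every law in the model.

For $q=1$, exactness gives $P(\max_iY_i\le z)=G^k(z)$ with no remainder. If only $n$ pairs are available, it gives
$$P(T_k\le n,\ Y\in E)\le G^{\otimes k}(E)\qquad\text{for every Borel set }E. \tag{1.1}$$
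Thus a test designed for i.i.d. data keeps its level, however small, provided that we do not reject when $T_k>n$.

Throughout, $C$ denotes constants depending only on $d,q,\beta,s,L$. In the lower bounds they may also depend on $P$.

## 2. THE COST OF AN EXACT SAMPLE

Let $\mathcal C_j$ be the partition of $\mathbb R^q$ into half-open dyadic cubes of side $2^{-j}$. Put $\psi(t)=\min(t,\sqrt t)$ and
$$A_k(j)=\sum_{c\in\mathcal C_j}\psi\big(kG(c)\big),\qquad R_k(j)=2^{-js}A_k(j).$$
Since $\psi$ is concave and $\psi(0)=0$,
$$\sqrt k\le A_k(j)\le k,\qquad A_k(j)\le A_k(j+1)\le2^{q/2}A_k(j). \tag{2.1}$$
In particular
$$2^{-s}R_k(j)\le R_k(j+1)\le2^{q/2-s}R_k(j). \tag{2.2}$$
Let $j_k$ be the least $j\ge0$ with $R_k(j)\le1$, and define
$$N_k=N_k(G)=k\,2^{j_ksd/\beta}.$$
Then $j_k\to\infty$ and $N_k\asymp k\,A_k(j_k)^{d/\beta}$. In what follows, $\omega_k$ is any sequence tending to infinity.

**Theorem 1**

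Let $0<\beta\le2$ and $s>q/2$.

(a) There are samplers, exact for $\mathcal P$ and returning $k$ of the observed responses, such that
$$\inf_{P\in\mathcal P}P\big(T_k\le\omega_kN_k(G)\big)\to1 .$$

(b) For every sequence of samplers exact for $\mathcal P$, and every interior $P$ whose $G$ is not a point mass,
$$P\big(T_k\le N_k(G)/\omega_k\big)\to0 .$$

Part (b) holds at each such law, even for samplers designed to be fast at that law and even if $\nu$ is known. Its proof uses only (1.1). It therefore also applies to procedures with a fixed sample size that may decline to answer.

Two limitations apply to all our theorems. The cost is measured in probability, and we give no bound on $ET_k$. The lower bounds concern the whole sample, not its maximum alone.

For comparison, consider the first $k$ responses with $|X|\le h$, where $\beta\le2$. Each has density $1+O(h^\beta)$ with respect to $G$. Their joint law is therefore close to $G^{\otimes k}$ in total variation when $kh^{2\beta}$ is small, and collecting them takes about $k^{1+d/(2\beta)}$ pairs. The following corollary says when exactness costs no more than this.

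**Corollary 1**

In the setting of Theorem 1, $N_k\asymp k^{1+d/(2\beta)}$ if $G$ is discrete and $\sum_z\sqrt{G\{z\}}<\infty$. For every other $G$, $N_k/k^{1+d/(2\beta)}\to\infty$.

**Proof**

The sums $\Sigma_j=\sum_{c\in\mathcal C_j}\sqrt{G(c)}$ increase to a limit $\Sigma\le\infty$. If $G$ is discrete, then $\Sigma=\sum_z\sqrt{G\{z\}}$. If $G$ has a nonzero atomless part $G'$, then
$$\Sigma_j\ge G'(\mathbb R^q)\big/\max_{c\in\mathcal C_j}\sqrt{G'(c)}\to\infty .$$
Now $A_k(j_k)\le\Sigma\sqrt k$. By (2.1) and Fatou's lemma, $\liminf A_k(j_k)/\sqrt k\ge\Sigma_j$ for every $j$. Hence $A_k(j_k)/\sqrt k\to\Sigma$. Q.E.D.

The summability condition is the one in the Borisov–Durst central limit theorem; see (5).

If $G$ is not singular with respect to Lebesgue measure, it dominates $\delta$ times Lebesgue measure on some set $E$ of positive measure $|E|$, for some $\delta\in(0,1]$. Concavity of $\psi$ then gives
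$$A_k(j)\ge\delta|E|\min\big(k,\sqrt{k2^{jq}}\big). \tag{2.3}$$

**Example**

Let $\beta\le2$ and $s>q/2$. If $G$ has a density and bounded support, the Cauchy–Schwarz inequality shows that (2.3) gives the right order. Hence
$$N_k\asymp k^{1+\gamma d/\beta},\qquad \gamma=\min\Big(1,\frac s{2s-q}\Big)>\frac12 . \tag{2.4}$$
Exactness thus costs an additional power of $k$.

Next let $q=1<s$, and let $G$ have the Pareto density $\alpha z^{-\alpha-1}$, $z\ge1$. Put $\ell=2^{-j}$, suppose $k\ell\ge2$, and split the sum defining $A_k(j)$ at $z_*=(k\ell)^{1/(1+\alpha)}$. This gives
$$A_k(j)\asymp\sqrt{k/\ell}\int_1^{z_*}z^{-(1+\alpha)/2}\,dz+kz_*^{-\alpha}.$$
For $\alpha\ne1$ we obtain $N_k\asymp k^{1+\gamma d/\beta}$ with
$$\gamma=\frac{s}{s+(s-1)\min(\alpha,1)} .$$
So the tail index enters the exponent once it falls below one.

The next theorem covers every $s>0$.

**Theorem 2**

Let $0<\beta\le2$ and $s>0$. Part (a) of Theorem 1 holds with $k^{1+d/\beta}$ in place of $N_k$. If $s\le q$, part (b) holds with the same replacement at every interior $P$ whose $G$ is not singular.

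Take $d=q=1$ and $\beta=2$. Then $n$ pairs suffice, with probability tending to one, whenever $k\to\infty$ and $k=o(n^{2/3})$. If $s\le1$ and $k/n^{2/3}\to\infty$, they suffice with probability tending to zero at every interior law with nonsingular $G$.

For $\beta>2$ we consider the submodel $\mathcal P_0$ in which $\nu$ is uniform on $[0,1)^q$. If $s\ge q$, put
$$\rho=1+\frac{ds}{\beta(2s-q)} .$$
If $s<q$, let $\rho$ be the solution of
$$\frac{2(\rho-1)}d+\frac{(\beta-2)(\rho+1)}{d+\beta+\beta q/s}=1 . \tag{2.5}$$

**Theorem 3**

Let $\beta>2$ and $s>0$. Both parts of Theorem 1 hold with $\mathcal P_0$ in place of $\mathcal P$ and $k^\rho$ in place of $N_k$.

For instance, if $d=q=1$ and $\beta=s=4$, the threshold is $k=n^{7/8}$. In this model exact samples are available well beyond the range $k=o(n^{4/5})$ of the approximation in (6).

## 3. PROOFS OF THEOREMS 1 AND 2

Lemmas 1 to 3 construct the samplers. Lemmas 4 and 5 give the lower bounds. All five hold for every $\beta>0$, and for $\mathcal P_0$ as well as $\mathcal P$.

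Let $B_h=\{|x|\le h\}$, and let $a(z)$ be the average of $p(\cdot,z)$ over $B_h$. A *proposal* is the response of the next pair with $X\in B_h$. Its law is proportional to $a\,d\nu$ and is at most $CG$. On average it takes at most $Ch^{-d}$ pairs to obtain one. Put
$$\pi(z)=\frac{p(0,z)}{2a(z)} .$$
A linear term averages to zero over $B_h$, so
$$|\pi-\tfrac12|\le Ch^{\min(\beta,2)},\qquad\|\pi\|_s\le C. \tag{3.1}$$
We always take $h$ so small that $1/3\le\pi\le2/3$.

Give a proposal $z$ a mark $e\in\{0,1\}$ with $P(e=1\mid z)=\pi(z)$, and let $\Pi$ be the law of $(z,e)$. In an i.i.d. sequence from $\Pi$, the proposals marked $1$ are i.i.d. from $G$. The difficulty is that $\pi$ is unknown. Put $K=4k$.

Consider a quantity $\vartheta$ that depends on $P$ and on finitely many marked points in the support of $G$. Call it *estimable* if, for each $\delta>0$, some procedure does the following for all $P$ and all such points. Given the points, it reads almost surely finitely many fresh pairs and returns $\hat\vartheta$ with $P(|\hat\vartheta-\vartheta|>\delta)\le\delta$.

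The success probability of a repeatable experiment is estimable. So is a uniformly continuous function of finitely many estimable quantities.

The quantity $\pi(z)$ is also estimable. Pairs with $|Z-z|\le\delta$ occur with positive probability. Among them, take the probabilities of $X\in B_\delta$ and $X\in B_h$ and divide by $\mu(B_\delta)$ and $\mu(B_h)$ respectively. The two results are estimable and bounded away from $0$ and $\infty$. By Assumption 2, their ratio tends to $2\pi(z)$ uniformly as $\delta\to0$.

**Lemma 1**

If $\vartheta$ is estimable and $\epsilon\le\vartheta\le1-\epsilon$ for a known $\epsilon>0$, then a coin with success probability exactly $\vartheta$ can be tossed using almost surely finitely many pairs.

**Proof**

We use the recursion of Keane and O'Brien (9). Put $\vartheta_1=\vartheta$. Suppose that $\vartheta_i$ is estimable and lies in $[2^{1-i}\epsilon,1-2^{1-i}\epsilon]$. Estimate it, truncate the estimate to $[0,1]$, and toss a coin with that probability. If the estimate is accurate enough, the overall success probability $u_i$ satisfies $|u_i-\vartheta_i|\le2^{-i}\epsilon$.

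Then $\vartheta_{i+1}=2\vartheta_i-u_i$ is estimable and lies in $[2^{-i}\epsilon,1-2^{-i}\epsilon]$. Iteration gives $\vartheta=\sum_{i\ge1}2^{-i}u_i$. Choose $i$ with probability $2^{-i}$ and toss the $i$-th coin. Q.E.D.

This coin may be very slow, so we shall call on it only rarely. Combining a fast stage with a rarely used slow correction is a known device in perfect simulation; see, for example, (8).

**Lemma 2**

Suppose that a first stage produces marked proposals $\xi=(\xi_1,\dots,\xi_K)$ and then keeps or discards the whole vector. Suppose that
$$P(\xi\in E,\ \text{keep})=\int_ED\,d\Pi^{\otimes K},$$
where $D\le1$ is estimable. Then there is an exact sampler that reads no pairs after the first stage, except with probability at most $P(\text{discard})+C/k$.

**Proof**

Discard a kept vector with an additional probability $1/k$. This replaces $D$ by $D'=(1-1/k)D$.

After a discard, draw $\xi$ from $\Pi^{\otimes K}$ and accept it with probability $(1-D'(\xi))/2$. Repeat until a vector is accepted. Lemma 1 makes both steps possible. A discard has probability $\int(1-D')\,d\Pi^{\otimes K}$, so the final vector has density $D'+(1-D')=1$ with respect to $\Pi^{\otimes K}$.

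Return the first $k$ proposals marked $1$, appending further draws from $\Pi$ if necessary. Since $\pi\ge1/3$ and $K=4k$, further draws are needed with probability at most $C/k$. Q.E.D.

Taking $D=0$ gives an exact sampler for every $k$, so only large $k$ need be considered.

The main step is to obtain $D\le1$ without estimating the bias of the marks. We do this by comparing two independent samples that have the same bias. For a fixed constant $C_1$, let $\mathcal V_j$ be the class of functions $v(z,e)$ such that $|v|\le C_12^{-js}$ and $\|v(\cdot,e)\|_s\le C_1$ on each cube of $\mathcal C_j$.

**Lemma 3**

Let $s>q/2$. Suppose that we can generate i.i.d. marked proposals from a law $\Pi'$. Suppose also that, for every $P$, the function $v_0=\log(d\Pi'/d\Pi)$ is uniformly within $Ck^{-2}$ of a member of $\mathcal V_j$. Then $2K$ draws from $\Pi'$ provide a first stage as in Lemma 2, with
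$$P(\text{discard})\le C\{R_k(j)+R_k(j)^2+1/k\}.$$

**Proof**

Draw $\xi$ and $\xi'$ independently from $\Pi'^{\otimes K}$, and compute
$$\Gamma=\sup_{v\in\mathcal V_j}\sum_{i\le K}\{v(\xi_i)-v(\xi_i')\}\ge0 .$$
This statistic does not involve $P$. It is continuous on products of cubes, hence measurable. Keep $\xi$ with probability $e^{-\Gamma-\delta}$, where $\delta=C_2(k4^{-js}+1/k)$.

Let $E'$ denote expectation over $\xi'$. Then
$$D(\xi)=e^{-\delta}\,e^{\sum v_0(\xi_i)}\,E'e^{-\Gamma}.$$
This is estimable. Indeed, $E'e^{-\Gamma}$ and the conditional mark probabilities under $\Pi'$ are success probabilities of repeatable experiments, and $\pi$ is estimable. (In our applications the marks are generated given the proposals.)

We have $\Gamma\ge\sum v_0(\xi_i)-\sum v_0(\xi_i')-C/k$. Therefore
$$D(\xi)\le e^{-\delta+C/k}\Big(\int e^{v_0}d\Pi'\Big)^K=e^{-\delta+C/k}\Big(1+\int(e^{v_0}-1)^2d\Pi\Big)^K\le1$$
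if $C_2$ is large enough.

The probability of a discard is at most $E\Gamma+\delta$, and $k4^{-js}\le R_k(j)^2$ by (2.1). It remains to bound $E\Gamma$, which we do by a dyadic decomposition as in (4).

For $l\ge j$ and each mark, let $v_l$ be the Lebesgue $L^2$ projection of $v$, on each cube of $\mathcal C_l$, onto polynomials of degree less than $s$. Then $|v_j|\le C2^{-js}$ and $|v-v_l|\le C2^{-ls}$. Write
$$v=v_j+\sum_{l>j}(v_l-v_{l-1}).$$
On a cube $c\in\mathcal C_l$, the term of level $l$ is a combination of a bounded number of fixed functions, namely the rescaled monomials for each mark. The coefficients are at most $C2^{-ls}$ in absolute value. Each of these functions $f$ is bounded by one and vanishes for $z\notin c$. First and second moments give
$$E\Big|\sum_i\{f(\xi_i)-f(\xi_i')\}\Big|\le C\psi(kG(c)).$$
Hence $E\Gamma\le C\sum_{l\ge j}R_k(l)\le CR_k(j)$, by (2.2). Q.E.D.

The lower bounds rest on the fact that, against an exact sampler, the alternative law may be chosen after the output has been seen.

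**Lemma 4**

Consider an exact sampler, a law $P$, and finitely many laws $P_\sigma$ in the model. Suppose that $f_\sigma=dP_\sigma/dP$ and $g_\sigma=dG_\sigma/dG$ exist and are positive. For a measurable map $y\mapsto\sigma(y)$, put
$$\Lambda=\sum_{l\le n}\log f_{\sigma(Y)}(X_l,Z_l)-\sum_{i\le k}\log g_{\sigma(Y)}(Y_i).$$
Then, for every $t$,
$$P(T_k\le n)\le e^{-t}+P(T_k\le n,\ \Lambda<t).$$

**Proof**

The event $\{T_k\le n\}$, and the output on that event, are determined by the first $n$ pairs and the randomization. Change the measure and apply (1.1) under $P_\sigma$:
$$E[e^\Lambda;T_k\le n]=\sum_\sigma E_\sigma\Big[\frac{1\{\sigma(Y)=\sigma,\ T_k\le n\}}{\prod_ig_\sigma(Y_i)}\Big]\le\sum_\sigma G^{\otimes k}\{y:\sigma(y)=\sigma\}=1 .$$
Now use Markov's inequality. Q.E.D.

We next define the alternatives. Let $\chi$ and $\phi$ be smooth functions with values in $[0,1]$. The function $\chi$ is supported in $B_1$ and has $\chi(0)=1$. The function $\phi$ is supported in $(-1,2)^q$ and equals $1$ on $[0,1]^q$. Let $\phi_c$ be $\phi$ rescaled to the cube $c\in\mathcal C_j$.

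Put $H=2^{-js/\beta}$ and take $0<h\le H$. For coefficients $|\sigma_c|\le1$, define
$$\Phi_\sigma=3^{-q}\sum_c\sigma_c\phi_c,\qquad\Psi(x)=\delta_0H^{\beta-2}(|x|^2-h^2)\chi(x/H),\qquad b=\delta_0h^2H^{\beta-2}.$$
Then $|\Phi_\sigma|\le1$ and
$$\Psi(0)=-b,\qquad\Psi\ge-b1_{B_h},\qquad|\Psi|\le\delta_0H^\beta1_{B_H}. \tag{3.2}$$

Both Hölder norms of $\Psi(x)\Phi_\sigma(z)$ are at most $C\delta_0$. Fix an interior $P$ and write $Pf=\int f\,dP$. For a sufficiently small constant $\delta_0\le1/2$, the densities
$$f_\sigma=\frac{1+\Psi\Phi_\sigma}{1+P(\Psi\Phi_\sigma)}$$
define laws in the model with the same $\nu$. For these laws $g_\sigma=(1-b\Phi_\sigma)/(1-bG\Phi_\sigma)$. Since $-\log g\ge1-g$,
$$-\sum_i\log g_\sigma(y_i)\ge\frac b{1-bG\Phi_\sigma}\sum_i\{\Phi_\sigma(y_i)-G\Phi_\sigma\}. \tag{3.3}$$

**Lemma 5**

Let $P$ be interior, with $G$ not a point mass. Suppose that $j=j(k)\to\infty$, that $R_k(j)$ stays bounded and at least $M\ge1$, and that $n2^{-jsd/\beta}=o(k)$. Then every sequence of exact samplers satisfies
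$$\limsup_kP(T_k\le n)\le CM^{-1/3}.$$

**Proof**

Take $h=H$, so that $b=\delta_02^{-js}$, and write $A=A_k(j)$. Fix disjoint compact sets $E_1,E_2$ of positive $G$-measure. Use a finite family of cubes that contributes at least $A/2$ to $A$ and includes all cubes meeting $E_1$. Define
$$S_c(y)=\sum_i\{\phi_c(y_i)-G\phi_c\},\qquad\sigma_c(y)=\operatorname{sign}S_c(y),\qquad S=\sum_c|S_c| .$$
By (3.3), the output contributes at least $3^{-q}bS/2$ to $\Lambda$.

For every $\sigma$, the contribution of the data is at least
$$-\sum_c\Big|\sum_{l\le n}\{\Psi(X_l)\phi_c(Z_l)-P(\Psi\phi_c)\}\Big|-\sum_{l\le n}\Psi(X_l)^2 .$$
Put $\epsilon=nH^d/k$, which tends to zero. We have $P(B_H\times E)\le CH^dG(E)$ for every $E$. Moreover $\psi$ is subadditive, and $\psi(\epsilon t)\le\sqrt\epsilon\,\psi(t)$ for $\epsilon\le1$. So the displayed quantity has expected absolute value at most
$$C\sqrt\epsilon\,bA+C\epsilon kb^2\le C\sqrt\epsilon\,R_k(j)+C\epsilon R_k(j)^2\to0 .$$
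Consequently
$$\Lambda\ge MS/(CA)-o_P(1). \tag{3.4}$$

We now show that $S/A$ is rarely small under $G^{\otimes k}$. For large $j$, each $\phi_c$ vanishes on $E_1$ or on $E_2$. Hence $\tau_c=ES_c^2\ge kG(c)/C$. Since $ES_c^4\le\tau_c+3\tau_c^2$, Hölder's inequality gives $E|S_c|\ge\psi(\tau_c)/2$. Thus $ES\ge A/C$.

Changing one $y_i$ changes $S$ by a bounded amount, so $\operatorname{Var}S\le Ck$. For small $\delta$, Chebyshev's inequality gives
$$G^{\otimes k}(S\le\delta A)\le Ck/A^2 .$$

Next let $\Phi$ be the sum of the $\phi_c$ over the cubes meeting $E_1$. For large $j$ it is bounded, at least $1$ on $E_1$, and zero on $E_2$. Its variance is therefore bounded below. Since $S\ge|\sum_i\{\Phi(y_i)-G\Phi\}|$, the Berry–Esseen theorem gives
$$G^{\otimes k}(S\le\delta A)\le C(\delta A+1)/\sqrt k .$$

Use the first bound when $A\ge\delta^{-1/3}\sqrt k$ and the second otherwise. In both cases the probability is at most $C(\delta^{2/3}+k^{-1/2})$. The result follows from this bound, (3.4), (1.1) and Lemma 4 with $t=\sqrt M$. Q.E.D.

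**Proof of Theorem 1**

(a) We first estimate $j_k$. Read $k$ pairs, and let $n_c$ be the number of responses in the cube $c$. Put
$$\hat A(j)=\sum_{c\in\mathcal C_j}\sqrt{n_c}\,,$$
and let $\hat j$ be the least $j\ge0$ with $2^{-js}\hat A(j)\le1$. The function $\hat A$ also satisfies (2.1). So $2^{-js}\hat A(j)$ decreases in $j$, and $\hat j\to\infty$ uniformly over the data.

A binomial variable $B$ with mean $\lambda$ satisfies
$$\lambda(1+\lambda)^{-1/2}\le E\sqrt B\le\psi(\lambda),$$
the lower bound by Hölder's inequality. The marginal law of $Z$ lies between $G/C$ and $CG$. Hence $E\hat A(j)\asymp A_k(j)\ge\sqrt k$. The Efron–Stein inequality, applied by deleting one observation, gives
$$\operatorname{Var}\hat A(j)\le E\sum_{n_c\ge1}n_c\big(\sqrt{n_c}-\sqrt{n_c-1}\big)^2\le E\hat A(j).$$
Apply Chebyshev's inequality at the levels $j_k\pm i_0$, where $i_0$ is a large constant. By (2.2), $|\hat j-j_k|\le i_0$ with probability at least $1-Ck^{-1/2}$.

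Choose integers $i_k\to\infty$ with $2^{i_ksd/\beta}=o(\omega_k)$. Put $j=\hat j+i_k$ and $h=2^{-js/\beta}$. Using fresh pairs, let $\Pi'$ be the law of a proposal marked by a fair coin. By (3.1), $\log(d\Pi'/d\Pi)\in\mathcal V_j$ for a suitable $C_1$. Lemmas 3 and 2 give a sampler that is exact conditionally on $\hat j$, and hence exact.

On the event $|\hat j-j_k|\le i_0$, (2.2) shows that $R_k(j)\to0$. On the same event, the conditional mean number of pairs read in the first stage is at most $Ckh^{-d}=o(\omega_kN_k)$. All these bounds are uniform in $P$, which proves (a).

(b) Let $n=\lfloor N_k/\omega_k\rfloor$ and $j=j_k-i$, with $i\ge1$ fixed. By (2.2),
$$2^{(i-1)(s-q/2)}\le R_k(j)\le2^{is}.$$
Also $n2^{-jsd/\beta}=o(k)$. Apply Lemma 5 and let $i\to\infty$. This argument is valid for every $\beta>0$. Q.E.D.

**Proof of Theorem 2**

Take $h^\beta=\epsilon_k/k$, where $\epsilon_k\to0$ and $\epsilon_k^{-d/\beta}=o(\omega_k)$. Mark $K$ proposals by fair coins. By (3.1), their density with respect to $\Pi^{\otimes K}$ is estimable and at most $e^{C\epsilon_k}$. Keep them with probability $e^{-C\epsilon_k}$ and apply Lemma 2.

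For the lower bound, fix $M'\ge1$ and choose $j$ with $2^{-js}\asymp M'/k$. Since $s\le q$, (2.1) and (2.3) give $\sqrt{M'}/C\le R_k(j)\le CM'$ for large $k$. Apply Lemma 5 and let $M'\to\infty$. Q.E.D.

## 4. PROOF OF THEOREM 3

If $s\ge q$, put $\gamma=s/(2s-q)$ and $h_k=H_k=k^{-\gamma/\beta}$. If $s<q$, put $\gamma=1$ and
$$h_k=k^{-(\rho-1)/d},\qquad H_k=k^{-(\rho+1)/(d+\beta+\beta q/s)} .$$
In both cases
$$kh_k^{-d}=k^\rho,\qquad h_k^2H_k^{\beta-2}=k^{-\gamma}. \tag{4.1}$$
When $s<q$, the left side of (2.5) is less than one at $\rho=1+d/\beta$. Hence $\rho>1+d/\beta$, and (4.1) gives
$$H_k/h_k\to\infty,\qquad H_k^{-\beta q/s}=k\,(H_k/h_k)^{d+2}\qquad(s<q). \tag{4.2}$$

For the upper bound, fix a small $\epsilon>0$. Let $j$ be the least integer with $H=2^{-js/\beta}\le\epsilon H_k$. Put
$$h=\epsilon Hh_k/H_k,\qquad\eta=(h/H)^2,\qquad m=2^{jq},\qquad n_*=kh^{-d}+\eta mH^{-d}.$$
Then $\eta\le\epsilon^2$ and $\eta H^\beta\le\epsilon^2k^{-\gamma}$. For fixed $\epsilon$ we have $n_*=O(k^\rho)$. This follows from (4.2) if $s<q$, and from $m\asymp k^{q/(2s-q)}=O(k)$ if $s\ge q$. Below, $C$ does not depend on $\epsilon$, and $k$ is large depending on $\epsilon$.

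Fair marks are now too inaccurate. The following lemma supplies better ones.

**Lemma 6**

One can draw $K$ proposals $z_i$, assign them positive integers $r_i$ determined by the proposals, and mark them so that the following hold.

(i) Given the proposals, the marks are independent, with estimable success probabilities $\pi_{r_i}(z_i)$. Moreover
$$|\pi_r-\pi|\le Cr^{2\beta/d}\eta H^\beta,\qquad Er_i^{2\beta/d}\le C .$$

(ii) If $s>q$, all $r_i$ equal $1$, and $\pi_1$ is within $Ck^{-2}$ of a function whose norm $\|\cdot\|_s$ on each cube of $\mathcal C_j$ is at most $C$.

(iii) The number of pairs read is $O_P(n_*)$, uniformly over $\mathcal P_0$.

**Proof**

*Step 1: the integers $r_i$.* A proposal falls in a given cube of $\mathcal C_j$ with probability at most $L^2/m$. Let $J=\lceil2L^2K/m\rceil$. Assign $r=\lceil l/J\rceil$ to the $l$-th proposal that falls in a cube. A binomial tail bound gives $P(r_i>u)\le e^{-uJ/6}$ for integers $u\ge1$. This proves the moment bound. It also shows that $\max_ir_i\le\log^2k$ with probability tending to one.

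If $s>q$, then $J$ grows as a power of $k$. With probability tending to one, no cube receives more than $J$ proposals. In this case we set all $r_i=1$ regardless of the counts.

*Step 2: local representation.* Fix a proposal $z\in c\in\mathcal C_j$ with index $r$. Put
$$\bar H=\min(r^{2/d}H,\sqrt H),\qquad Q=B_{\bar H}\times c .$$
Let $\kappa$ and $\kappa_c$ be the reproducing kernels, for the uniform laws on $B_{\bar H}$ and $c$, of the polynomials of degree less than $\beta$ and less than $s$ respectively. By scaling, both are bounded by $C$.

Let $\bar\kappa(x')$ be the average of $\kappa(x,x')$ over $x\in B_h$. By the symmetry of the ball, $|\kappa(0,x')-\bar\kappa(x')|\le C(h/\bar H)^2\le C\eta$. So the functions
$$W_1(x',z')=\frac{\kappa(0,x')-\bar\kappa(x')}\eta\,\kappa_c(z,z'),\qquad W_2(x',z')=\bar\kappa(x')\kappa_c(z,z'),\qquad W_3=1$$
are bounded by $C$ on $Q$.

Let $\theta_i$ be the average of $W_ip$ over $Q$. Apply Taylor's theorem first in $z'$ and then in $x'$, and use $h^\beta/\eta\le H^\beta$. This gives
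$$\theta_1=\frac{p(0,z)-a(z)}\eta+O(\bar H^\beta),\qquad\theta_2=a(z)+O(\bar H^\beta).$$
Therefore
$$2\pi(z)-1=\eta\,\theta_1/\theta_2+O(\eta\bar H^\beta). \tag{4.3}$$

We also need a larger box $Q'=B_{\sqrt H}\times c'$, where $c\subset c'\in\mathcal C_{\lceil j/2\rceil}$. Let $p'$ be the $L^2(Q')$ projection of $p$ onto the tensor product of the two polynomial spaces. The projection in each variable is bounded in the supremum norm, so $|p-p'|\le CH^{\beta/2}$ on $Q'$.

Let $\theta_i'$ be the average of $W_ip'$ over $Q$. Then $|\theta'-\theta|\le CH^{\beta/2}$. Also $\theta'$ is the average over $Q'$ of $W'p$, where $W'$ is a known vector function bounded by $C$.

*Step 3: auxiliary observations.* Take two fresh streams of pairs, one for the boxes $Q$ and one for the boxes $Q'$. Attach to each stream the arrival times of an independent Poisson process of rate one.

A *slot of mass $t$* for $Q$ is a time interval of length $t/(\mu\times\nu)(Q)$. The pairs falling in $Q$ during the slot form a Poisson process with intensity $tp$ relative to the uniform law on $Q$. Slots for $Q'$ are defined in the same way.

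In each stream, slots belonging to the same response cube are placed consecutively. Different cubes are disjoint and can use the same times. Thus all slots are independent given the proposals.

*Step 4: two preliminary estimates.* Let $t=M_0\eta$, where the constant $M_0$ is chosen in Step 5 and $\epsilon$ is so small that $t\le1$. Define
$$w=\frac{1-e^{-t\theta_3}}{t\theta_3},\qquad F_1(\theta)=\frac{\theta_1}{\theta_2},\qquad F_2(\theta)=\frac1{w\theta_2}.$$
The vector $\theta$ lies in a fixed compact set on which $\theta_2,\theta_3\ge1/(2L)$. Extend $F_1$ and $F_2$ from this set to smooth functions of compact support, with derivatives bounded uniformly in $t\in(0,1]$.

Take a slot of mass $H^{-d/4}$ for $Q'$, sum $W'$ over its points, and divide by the mass. The result has mean $\theta'$, and each $L^u$ norm of its error is $O(H^{d/8})$. For $F=F_1$ or $F_2$, take independent copies $\hat\theta^0,\dots,\hat\theta^I$ of this estimate and form
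$$\sum_{l=0}^I\frac1{l!}\,F^{(l)}(\hat\theta^0)\big[\hat\theta^1-\hat\theta^0,\dots,\hat\theta^l-\hat\theta^0\big].$$
Given $\hat\theta^0$, its mean is the Taylor polynomial of $F$ at $\hat\theta^0$, evaluated at $\theta'$. Its mean is therefore $F(\theta')+O(H^{(I+1)d/8})$.

Truncate it at $\pm(\sup|F|+1)$. If $\Delta$ is the sum of the terms with $l\ge1$, the truncation changes the mean by at most $E|\Delta|^{I+1}=O(H^{(I+1)d/8})$. Since $H$ is at most a fixed negative power of $k$, a fixed $I$ makes both errors $O(k^{-2})$.

We thus obtain independent variables $U_1,U_2$, bounded by $C$, whose means satisfy
$$u_i=F_i(\theta')+O(k^{-2})=F_i(\theta)+O(H^{\beta/2}). \tag{4.4}$$

*Step 5: the mark.* Take one slot of mass $t$ for $Q$. Let $\hat W_i$ be the value of $W_i$ at its first point, or zero if it has no points. Then $E\hat W_i=tw\theta_i$. Put
$$V=\eta U_1+M_0^{-1}U_2(\hat W_1-U_1\hat W_2).$$
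For large $M_0$ and small $\epsilon$ we have $|V|\le1$. Give the mark $1$ with probability $(1+V)/2$. This experiment is repeatable, so its success probability $\pi_r(z)$ is estimable. Further,
$$2\pi_r(z)-1=EV=\eta\big\{F_1(\theta)+(F_1(\theta)-u_1)(u_2w\theta_2-1)\big\}. \tag{4.5}$$
The two errors multiply, as they do in doubly robust estimation (11). By (4.4) their product is $O(H^\beta)$. Together with (4.3), this proves (i).

As functions of $z\in c$, the coordinates $\theta_3$ and $\theta_3'$ are constant. Each of $\theta_1,\theta_2,\theta_1',\theta_2'$ is the polynomial projection, on $c$ or on $c'$, of a function with $\|\cdot\|_s\le C$. On a cube of side $\ell$, such a projection differs from a Taylor polynomial of the function by a polynomial of size $O(\ell^s)$ and degree less than $s$. It therefore has bounded derivatives. Replacing $u_i$ by $F_i(\theta')$ in (4.5) now proves (ii).

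*Step 6: the cost.* The proposals take $O_P(kh^{-d})$ pairs. By Step 1, with probability tending to one, the first stream is needed only up to time
$$CJ\sum_{r\ge1}\eta mH^{-d}r^{-2}\le C(k+m)\eta H^{-d}\le Cn_* .$$

With probability tending to one, every cube $c'$ contains at most $C(k/\sqrt m+\log k)$ proposals. The second stream is then needed only up to time
$$CH^{-3d/4}(k+\sqrt m\,\log k).$$
Now $k\le n_*H^d$, $m\le n_*H^d/\eta$ and $1/\eta=O(k)$. Hence $\sqrt m=O(n_*H^d)$, and the last display is $O(n_*H^{d/4}\log k)=o(n_*)$.

The number of pairs arriving by a given time is Poisson with that time as its mean. This proves (iii). Q.E.D.

**Proof of Theorem 3**

(a) Suppose first that $s\le q$, so that $\gamma=1$. By Lemma 6(i), the density of the marked proposals with respect to $\Pi^{\otimes K}$ is estimable and at most
$$\exp\Big(C\eta H^\beta\sum_ir_i^{2\beta/d}\Big).$$
This bound is observable. Keep the vector with probability equal to its reciprocal. Then $D\le1$, and a discard has probability at most $Ck\eta H^\beta\le C\epsilon^2$.

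Now suppose that $s>q$. The marked proposals of Lemma 6 are then i.i.d. By parts (i) and (ii) of that lemma and by (3.1), their law satisfies the hypothesis of Lemma 3. Run the procedure twice to obtain $\xi$ and $\xi'$. Here
$$R_k(j)\le2^{-j(s-q/2)}\sqrt k\le\epsilon^{\beta(1-q/(2s))}.$$

In either case Lemma 2 gives an exact sampler. It reads $O_P(k^\rho)$ pairs outside an event whose limiting probability tends to zero with $\epsilon$, uniformly over $\mathcal P_0$. Letting $\epsilon$ tend to zero sufficiently slowly with $k$ proves (a).

(b) If $s\ge q$, the computation leading to (2.4) gives $N_k\asymp k^\rho$, and the proof of Theorem 1(b) applies.

Let $s<q$ and $n=o(k^\rho)$. Use the alternatives of Section 3 with $H=2^{-js/\beta}\asymp H_k$ and $h=Mh_k$, where $M$ is fixed. By (4.2), $h\le H$ for large $k$, and $m=2^{jq}$ satisfies $k/m\to0$. By (4.1), $bk\asymp M^2$.

Put $\sigma_c(y)=1$ if $c$ contains some $y_i$, and $\sigma_c(y)=0$ otherwise. Then $\Phi_\sigma\ge0$, $\Phi_\sigma(y_i)\ge3^{-q}$ and $G\Phi_\sigma\le Ck/m$. By (3.3), the output contributes at least $M^2/C$ to $\Lambda$ for large $k$.

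By (3.2), the data contribute at least
$$-2b\,\#\{l\le n:X_l\in B_h\}-CnH^{\beta+d}k/m .$$
The first term has expected absolute value $O(bnh^d)=o(1)$. The second is $O(nkH_k^{d+\beta+\beta q/s})=O(n/k^\rho)=o(1)$.

Thus $\Lambda\ge M^2/C-o_P(1)$, and Lemma 4 gives
$$\limsup_kP(T_k\le n)\le e^{-M^2/(2C)} .$$
Letting $M\to\infty$ proves (b). Q.E.D.

## REFERENCES

1. Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2022) On the statistical complexity of sample amplification. arXiv:2201.04315.

2. Bugni, F.A., Canay, I.A. and Kim, D. (2026) Approximating an ideal experiment with induced order statistics. arXiv:2603.07255.

3. Cui, H. and Liu, J. (2025) A black-box debiasing framework for conditional sampling. arXiv:2510.11071.

4. Dudley, R.M. (1969) The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist. 40*, 40–50.

5. Dudley, R.M. (1999) *Uniform Central Limit Theorems.* Cambridge University Press.

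6. Falk, M., Hüsler, J. and Reiss, R.-D. (2010) *Laws of Small Numbers: Extremes and Rare Events*, 3rd ed. Birkhäuser.

7. Gangopadhyay, A.K. (1995) A note on the asymptotic behavior of conditional extremes. *Statist. Probab. Lett. 25*, 163–170.

8. Göbel, A., Liu, J., Manurangsi, P. and Pappik, M. (2024) Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882.

9. Keane, M.S. and O'Brien, G.L. (1994) A Bernoulli factory. *ACM Trans. Model. Comput. Simul. 4*, 213–219.

10. Nacu, Ş. and Peres, Y. (2005) Fast simulation of new coins from old. *Ann. Appl. Probab. 15*, 93–115.

11. Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008) Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections 2*, 335–421.
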